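# Logarithmic Approximation of Optimal Divide-and-Conquer Decompositions in Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Even, Naor, Rao and Schieber showed that a graph problem with a divide-and-conquer recurrence and a spreading metric can be approximated within $O(\min\{\log\tau\log\log\tau,\log k\log\log k\})$, where $\tau$ is the volume of the metric and $k$ is the number of interesting vertices. We remove both doubly logarithmic factors when the benchmark is the cheapest divide-and-conquer solution. We assume that the cost scaler is monotone and that a spreading metric can be computed for every digraph on the given vertices. A randomized polynomial-time algorithm then achieves expected factor $O(\log\tau)$. It also achieves $O(\log k)$ if the scaler is bounded by a polynomial in $k$.

For cut problems this benchmark is the true optimum. We obtain expected factor $O(\log\min\{k,\tau\})$ for subset feedback sets in digraphs, multicuts in circular networks, and symmetric multicuts. We also obtain a logarithmic bicriteria approximation for directed $\rho$-separators with a fixed relative slack in component size. The guarantees are relative to integral solutions and do not bound an integrality gap.

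## 1 Introduction

A spreading metric assigns lengths to the arcs of a graph so that every unsolved subproblem has large diameter. Even, Naor, Rao and Schieber [ENRS00], extending Seymour [Se95], turned such metrics into a general approximation method. They cut along balls in the metric and charge each cut to the logarithmic decrease in the size of the subproblem. The charges telescope to one logarithm, and the search for a suitable radius adds a doubly logarithmic factor. This extra factor was later removed for undirected graphs, but it remained in the directed cut problems of [ENRS00].

We avoid it by analyzing the algorithm directly against an optimal integral solution. The algorithm repeatedly improves a feasible cut, which it uses to weight the vertices. If one component of the optimum carries nearly all the weight, a single ball in a spreading metric gives an improvement. Otherwise, some suffix $S$ of the optimum's topological order splits the weight into two substantial parts.

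In the second case we alternate two operations. *Smoothing* converts a partition into one whose capacity is proportional to the entropy of the first. It retains a constant fraction of the information about the unknown set $S$. *Repetition* inside the classes restores that information. Unless some partition already pays for itself by shrinking the subproblems, every alternation lowers the capacity by a constant factor. Eventually the partition is so cheap that the retained information pays for it. Smoothing can fail where the arcs of the optimum are unusually dense, but there the old cut is already good enough.

### 1.1 Results

Theorem 1 concerns the recurrence of [ENRS00] with a monotone scaler, under the assumption that spreading metrics are computable for all digraphs on the vertex set. Relative to the cheapest decomposition, it gives expected factor $O(\log\tau)$. For scalers bounded by a polynomial in $k$ it also gives $O(\log k)$. The consequences for the directed cut problems of [ENRS00] are as follows.

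| Problem | Factor in [ENRS00] | Expected factor here |
|---|---|---|
| Subset feedback sets, circular multicut | $O(\log q\log\log q)$, $q=\min\{k,\tau\}$ | $O(\log q)$ |
| Symmetric multicut | $O(\log q\log\log q)$, $q=\min\{k,\tau\}$ | $O(\log q)$ |
| $\rho$-separator, against the best $(1-\zeta)\rho$-separator, $\zeta$ fixed | $O(\log q\log\log q)$, $q=\min\{n,\tau\}$ | $O(\log q)$ |

In the first two rows, $q$ can be replaced by the least *number* of arcs in any solution, whatever the capacities are. The constants, including the exponent of the running time, are large and have not been optimized.

### 1.2 Comparison to prior work

For undirected graphs, Bartal [Ba04] obtained a logarithmic factor for the whole paradigm; see also [FRT04]. Rao and Richa [RR04] obtained $O(\log n)$ for linear arrangement, interval completion and storage-time product. Semidefinite programming later gave $O(\sqrt{\log n}\log\log n)$ for these ordering problems [CHKR10, FL07]. We claim no new bounds for the layout applications.

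Directed feedback sets were treated in [Se95, ENSS98], and symmetric multicuts in [KPRT97]. The bounds of [ENRS00] in the first two rows are the best published ones that we know. Recursing on the directed separators of [ACMM05] gives $O(\sqrt{\log n}\log(1/\rho))$ for $\rho$-separators, so the third row is of interest for small $\rho$. The directed low-diameter decompositions of Bringmann et al. [BFHL25] also lose $O(\log n\log\log n)$. Anand [An26] recently removed a doubly logarithmic loss for min-max layout problems, including layouts of acyclic digraphs. Symmetric multicut contains undirected multicut, and our bound matches the factor $O(\log k)$ known for that case [GVY96].

Several ingredients are borrowed. The logarithmic potential comes from [Se95, ENRS00] and also underlies the lopsided cuts of [BFHL25]. Using an existing solution to find a better one resembles iterative compression [RSV04]. Smoothing approximately solves a nonlinear relative of the PageRank equation (compare [ACL06]) by Blackwell's approachability argument [Bl56]. It then rounds in the manner of Kleinberg and Tardos [KT02].

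Section 2 states the paradigm and the main theorem. Section 3 gives two partitioning procedures, and Section 4 uses them to compute one cut. Section 5 assembles cuts into a decomposition. Section 6 contains the applications.

## 2 The approximation paradigm

Let $G=(V,E)$ be a digraph on $n$ vertices with rational capacities $c(e)\ge1$. Infinite capacities are represented by sufficiently large numbers. Write $E(D)$ for the arcs with both ends in $D$. Inside $O(\cdot)$, $\log x$ means $\log(2+x)$.

All partitions are *ordered*. An arc is *backward* if it goes from a later class to an earlier one, and $\mathsf{cap}(\mathcal P)$ is the capacity of the backward arcs of $\mathcal P$. After these arcs are removed, each strong component lies in one class. When we refine a partition, each class is replaced in place by a partition of it, so capacities add.

**Divide-and-conquer applicability.** We are given a polynomial-time computable function $\mathsf{scaler}:2^V\to\{0\}\cup[1,\infty)$ that is monotone under inclusion and vanishes on singletons. A *decomposition* of $U$ stops if $\mathsf{scaler}(U)=0$. Otherwise it chooses a partition $\mathcal P$ of $U$ with at least two classes, pays $\mathsf{scaler}(U)\cdot\mathsf{cap}(\mathcal P)$, and decomposes every class. Let $\mathsf{dc}(G)$ be the least cost of a decomposition of $G$.

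**Spreading metric computability.** There are a constant $0<\alpha\le1$ and a polynomial-time algorithm that, given any capacitated digraph $G'$ on a subset of $V$, returns arc lengths $\ell\ge0$ with two properties.

- *Lower bound:* the volume $\sum_e c(e)\ell(e)$ is at most $\mathsf{dc}(G')$.
- *Diameter guarantee:* every nonempty set $W$ of vertices of $G'$ contains $u,v$ with $\mathsf{dist}(u,v)\ge\alpha\cdot\mathsf{scaler}(W)$.

Let $\tau$ be the volume returned for $G$, and let $s_{\max}$ be the largest scaler of a strong component of $G$. A *terminal set* is a set $K\subseteq V$ that meets every strongly connected set with positive scaler. In [ENRS00] the scaler is determined by an auxiliary graph, whose $k$ non-isolated vertices form a terminal set.

**Theorem 1:** Under these assumptions, given a terminal set $K$, a randomized polynomial-time algorithm finds a decomposition of expected cost
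$$O(\log|K|+\log s_{\max})\cdot\mathsf{dc}(G).$$
In particular, the factor $O(\log\tau)$ is always achievable, and $O(\log k)$ is achievable if $s_{\max}\le k^{O(1)}$.

**Remarks:**

1. If the scaler takes only the values 0 and 1, then $\mathsf{dc}(G)$ is the least capacity of an arc set whose removal leaves only strong components of scaler 0.
2. The analysis of [ENRS00] compares the output with $\tau$, while ours compares it with $\mathsf{dc}(G)\ge\tau$. Theorem 1 therefore improves the approximation factor for problems whose optimum is $\Theta(\mathsf{dc}(G))$. A general problem of the paradigm may have a smaller optimum.
3. We apply the spreading metric algorithm to induced subgraphs of $G$ with a star added. This is why we require it for all $G'$.

## 3 Partitioning labeled graphs

In this section $D$ is a vertex set with positive weights $\mu$, all arcs lie in $E(D)$, and $T\ge1$. A *labeling* assigns to each $v\in D$ a probability distribution $(\pi_z(v))_z$ on a finite set of labels. For a set $A$ of labels, put $\pi_A=\sum_{z\in A}\pi_z$. The *weight* of $A$ is $\sum_v\mu(v)\pi_A(v)$. For a flow $\varphi$, let $\operatorname{div}\varphi$ denote outflow minus inflow.

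**Lemma 2 (Smoothing):** Let $\pi$ be a labeling, let $\delta>0$, and let $p_z>0$ satisfy $\sum_z p_z\le1$. Put
$$I=\sum_{v,z}\mu(v)\pi_z(v)\ln(1/p_z).$$
One can sample a partition $\mathcal P$ of $D$, with a label on each class, such that:

(a) $\mathbb E\,\mathsf{cap}(\mathcal P)\le(I+\mu(D))/T$.

(b) Let $A$ be any set of labels, of weight $a$, and let $U$ be the union of the classes with labels in $A$. Then $\mathbb E\mu(U)\le a+\delta\mu(D)$. Moreover, for any $S\subseteq D$, with $\chi=1$ on $S$ and $\chi=-1$ elsewhere,
$$\mathbb E\sum_{v\in U}\mu(v)\chi(v)\ \ge\ \sum_v\mu(v)\chi(v)\pi_A(v)-\delta\mu(D)-2T\,\mathbb E\,c(U\cap S,\,D\setminus S).$$

The time is polynomial in the input size, $T$, $1/\delta$, $\max_z\ln(1/p_z)$ and $c(E(D))/\mu(D)$.

**Proof:** Scale $\mu$ and $c$ by a common factor so that $\mu(D)=1$. For a real vector $x=(x_z(v))$ define
$$f_z(v)=\frac{p_ze^{x_z(v)}}{\sum_{z'}p_{z'}e^{x_{z'}(v)}},\qquad 
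\mathcal E(x)=\sum_{uv\in E(D)}c(uv)\sum_z f_z(u)\,(x_z(u)-x_z(v))^+ .$$
Let $\varphi_z(uv)=Tc(uv)f_z(u)$ if $x_z(u)>x_z(v)$, and $\varphi_z(uv)=0$ otherwise. Define the residual
$$r_z(v)=\mu(v)(\pi_z(v)-f_z(v))-\operatorname{div}\varphi_z(v).$$
At each vertex, $x_z-\ln(f_z/p_z)$ does not depend on $z$. Also $\sum_z\pi_z\ln f_z\le0$ and $\sum_zf_z\ln(f_z/p_z)\ge0$. Hence $\sum_z(\pi_z-f_z)x_z\le\sum_z\pi_z\ln(1/p_z)$, and therefore
$$\langle x,r\rangle\le I-T\mathcal E(x).$$

We have $\|r\|_2\le\|r\|_1\le R:=2+2Tc(E(D))$. Start at $x^0=0$ and iterate $x^{i+1}=x^i+r^i/R^2$, where $r^i$ is the residual at $x^i$. With bars denoting averages over $0\le i<N$, expanding the squares gives
$$0\le\|x^N\|_2^2\le\frac{2N}{R^2}\Big(I+\frac12-T\bar{\mathcal E}\Big).$$
Thus $\bar{\mathcal E}\le(I+1/2)/T$. Since $\bar r=R^2x^N/N$, we also get $\|\bar r\|_2\le R\sqrt{(2I+1)/N}$. Choose a polynomially large $N$ for which $\|\bar r\|_1\le\delta/2$.

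Pick $i$ uniformly, and let $x=x^i$ and $b_z(v)=p_ze^{x_z(v)}$. Repeatedly draw a uniform label $z$ and a uniform threshold $\theta\in(0,\max b)$. The unassigned vertices with $b_z(v)\ge\theta$ form a new class with label $z$, placed before all earlier classes. To run in polynomial time, condition each draw on creating a nonempty class.

Vertex $v$ receives label $z$ with probability $f_z(v)$. An arc $uv$ can be backward only if the first draw containing $u$ misses $v$. This has probability
$$\frac{\sum_z(b_z(u)-b_z(v))^+}{\sum_zb_z(u)}\le\sum_zf_z(u)(x_z(u)-x_z(v))^+ ,$$
which proves (a).

For (b), sum $\bar r_z(v)$ over $z\in A$ and $v\in D$, first with coefficient 1 and then with coefficient $\chi(v)$. In the first sum the flows cancel. In the second they contribute twice the net flow out of $S$, and $\sum_{z\in A}\bar\varphi_z(uv)\le Tc(uv)\Pr[u\in U]$.

All exponents are polynomially bounded. The margins left in (a) and (b) therefore absorb the errors of computing with polynomially many bits. □

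The next lemma supplies an initial labeling with few labels. A set is *terminal-free* if it is disjoint from $K$.

**Lemma 3:** Suppose $K\cap D\ne\emptyset$. In polynomial time one can compute a labeling with labels $(K\cap D)\cup\{\bot\}$ and sample a partition $\mathsf{Peel}(D)$ with the following properties, where $w$ is the weight of $\bot$.

(a) The terminal-free classes of $\mathsf{Peel}(D)$ have expected total weight at least $w+T\,\mathbb E\,\mathsf{cap}(\mathsf{Peel}(D))$.

(b) For every $S\subseteq D$, the total weight that is labeled by a terminal on the opposite side of $(S,D\setminus S)$ is at most $3Tc(S,D\setminus S)$.

**Proof:** Maximize $\sum_v\mu(v)y(v)$ over $0\le y\le1$, over $q\ge0$ supported on $K\cap D$, and over flows $0\le\varphi^+,\varphi^-\le Tc$, subject to
$$\operatorname{div}\varphi^+=\mu y-q,\qquad \operatorname{div}\varphi^-=q-\mu y .$$
A path decomposition of $\varphi^+$, allowing empty paths, ships $\mu y$ to $q$. Label the weight of each vertex by its destinations, and label the unshipped part $\bot$.

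At most $Tc(S,D\setminus S)$ is shipped out of $S$. The amount shipped into $S$ exceeds the amount shipped out by $q(S)-(\mu y)(S)$. This is the net outflow of $\varphi^-$ from $S$, so it is also at most $Tc(S,D\setminus S)$. This proves (b).

Linear programming duality gives potentials $a,b$, with $a\le b$ on terminals, such that
$$w=\sum_v\mu(v)\min\{1,a(v)-b(v)\}-T\sum_{uv}c(uv)\big[(a(u)-a(v))^++(b(u)-b(v))^+\big].$$
Choose $\theta$ uniformly in $[0,1)$. Group the vertices by the pair $(\lfloor a+\theta\rfloor,\lfloor b+\theta\rfloor)$, in increasing lexicographic order. An arc is backward with probability at most its bracketed term above. A class whose first coordinate exceeds its second is terminal-free, and $v$ lies in such a class with probability $\min\{1,(a(v)-b(v))^+\}$. This proves (a). □

## 4 Generic approximation algorithm

This section computes a single cut. Suppose that certain vertex sets are called *good*. Goodness can be tested in polynomial time, singletons are good, and subsets of good sets are good. An arc set is *feasible* if its removal leaves only good strong components. We are given a set $K$ that meets every strongly connected set that is not good.

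Fix a constant $0<\epsilon\le0.01$. For the analysis only, fix a partition $\mathcal O$ of $V$ into good classes and a nonnegative number $Y(e)$ for each arc. Let $X(D)$ be the capacity of the backward arcs of $\mathcal O$ in $E(D)$, and let $Y(D)=\sum_{e\in E(D)}Y(e)$.

A *core procedure* takes a set $C$ with positive weights $\mu$. In polynomial time it lists partitions $\mathcal P$ of $C$, each with a designated good class $Q$. If some class of $\mathcal O$ carries at least $(1-2\epsilon)\mu(C)$ of the weight of $C$, then some listed partition must satisfy
$$\mathsf{cap}(\mathcal P)+\mu(C\setminus Q)\le\mu(C)/8+Y(C).\tag{1}$$

**Theorem 4:** Given a core procedure, a randomized polynomial-time algorithm finds a feasible arc set of expected capacity $O(X(V)\log|K|+Y(V))$.

**Proof:** If the empty set is feasible, return it. Otherwise $K\ne\emptyset$ and $X(V)\ge1$. Given a feasible set $F$, we will compute a feasible $F'$ with
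$$\mathbb E\,c(F')\le\tfrac38c(F)+\Lambda X(V)+Y(V),\qquad\Lambda=O(\log|K|).\tag{2}$$
Starting with $F=E$ and repeating $\lceil\log_2c(E)\rceil$ times proves the theorem.

Truncate all capacities at $c(F)$. If the resulting solution has truncated capacity below $c(F)$, this is its true capacity; otherwise we keep $F$. Truncation does not increase $X$, and (1) remains valid when the core procedure is run with the original capacities.

Let $\mu(v)$ be $c(F)/n$ plus the capacity of the arcs of $F$ leaving $v$. Then $\mu(V)=2c(F)$. For every $D$, the set $F\cap E(D)$ is feasible for $G[D]$ and has capacity at most $\mu(D)$.

**Parameters.** Put $h(D)=1+\ln|K\cap D|$ if $D$ has a terminal, and $h(D)=0$ otherwise. Define
$$L=16h(V),\qquad\lambda=10^{12}/\epsilon,\qquad T=\lambda L,\qquad\Lambda=40T/\epsilon,\qquad\eta=\epsilon/(200L).$$
Let $J$ be the least integer with $10^{4J}>L$, and set
$$\beta_j=4\cdot10^{4-4j}/\lambda,\qquad\delta=\beta_J,\qquad d^*=\lceil4\cdot100^{J+1}/\epsilon\rceil,\qquad\gamma=7/(8d^*).$$
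Let $\psi(D)=h(D)\mu(D)/L$, which is at most $\mu(D)/16$. For a partition $\mathcal P$ of $D$ put
$$\mathsf{gain}(\mathcal P)=\psi(D)-\sum_{D'\in\mathcal P}\psi(D'),\qquad X(\mathcal P)=X(D)-\sum_{D'\in\mathcal P}X(D').$$
Both quantities are nonnegative.

**Moves.** To *smooth* a labeling of $D$, toss a fair coin. On heads, apply Lemma 2. On tails, apply it to the reversed graph and reverse the resulting order. We define random partitions $\mathsf{Split}_j(D)$ for $0\le j\le J$. Write $\mathsf{Split}_j^i(D)$ for the result of $i$ rounds that start from the one-class partition and refine every current class by $\mathsf{Split}_j$.

- $\mathsf{Split}_0(D)$ smooths the labeling of Lemma 3, with $p_\bot=1/2$ and $p_t=1/(2|K\cap D|)$ for each terminal $t$.
- $\mathsf{Split}_{j+1}(D)$ first draws $\mathcal Z=\mathsf{Split}_j^{100}(D)$. Each class $D'$ of $\mathcal Z$ that has a terminal gets its own label, with $p_{D'}=|K\cap D'|/(2|K\cap D|)$. All other classes get the label $\bot$, with $p_\bot=1/2$. The output is the smoothing of this labeling, and $\mathcal Z$ is discarded.

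The *moves* at $D$ are $\mathsf{Peel}(D)$ and all $\mathsf{Split}_j^i(D)$ with $0\le j\le J$ and $0\le i\le100$. On a terminal-free set, every move returns the one-class partition.

A *search tree* of depth $r+1$ at $D$ draws each move once and attaches an independent search tree of depth $r$ to every resulting class. A tree of depth 0 is a leaf. Given values $v(\cdot)$ at the leaves, define $v_0=v$ and
$$v_{r+1}(D)=\min_{\text{drawn moves }\mathcal P}\Big(\mathsf{cap}(\mathcal P)+\sum_{D'\in\mathcal P}v_r(D')\Big).$$
The minimizing choices yield a partition of $D$ into leaves whose capacity plus total leaf value is $v_r(D)$. Since $i=0$ is a move, $\mathbb Ev_r(D)$ is nonincreasing in $r$.

**The algorithm.** The procedure $\mathsf{Solve}(C,d)$ returns a feasible set for $G[C]$.

1. If $C$ is terminal-free, return $\emptyset$. If $d=0$, return $F\cap E(C)$.
2. Draw $\lceil\eta^{-1}\ln(2/\eta)\rceil$ search trees of depth $J+1$ at $C$, with leaf values $\psi$. If one has $\psi_{J+1}(C)\le\psi(C)-\eta\mu(C)$, take its partition. Form a candidate from the backward arcs and from $\mathsf{Solve}(D,d)$ for each class $D$. Go to Step 4.
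3. Otherwise, draw a fresh search tree of depth $J+1$ and run $\mathsf{Solve}(D,d-1)$ at each leaf $D$. Using the capacities of these solutions as leaf values, form the best candidate. Also, for each partition listed by the core procedure, form a candidate from its backward arcs and the arcs of $F$ inside its classes other than $Q$.
4. Return the cheapest of the candidates and $F\cap E(C)$.

We take $F'=\mathsf{Solve}(V,d^*)$.

**Running time.** The partition in Step 2 has positive gain, so it has at least two classes. A call on $C$ therefore leads to at most $2|C|$ calls with the same $d$, and those that reach Step 3 are on disjoint sets. There are $m=O(J)$ moves, so the total size of the sets passed to depth $d-1$ is at most $m^{J+1}|C|$.

Since $J=O(\log L)$ and $d^*=O(\sqrt L)$, the number of calls is at most
$$n\exp(O(\sqrt L\log^2L))\le n\,e^{O(L)}.$$
This is polynomial because $L=O(\log|K|)$. Each move uses $O(101^Jn)$ smoothings. Each smoothing takes polynomial time, since $c(e)\le n\mu(D)$ for every arc $e$ and nonempty $D$.

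**The cost.** We prove, by induction on $d$ and then on $|C|$, that
$$\mathbb E\,c(\mathsf{Solve}(C,d))\le\Phi_d(C):=(1-\gamma d)\mu(C)+\psi(C)+\Lambda X(C)+Y(C).\tag{3}$$
At $d=d^*$ this gives (2). The cases of Step 1 are immediate, so let $d\ge1$ and let $C$ have a terminal. For every partition $\mathcal P$ of a set $D$, and every $d'$,
$$\Phi_{d'}(D)-\sum_{D'\in\mathcal P}\Phi_{d'}(D')\ge\mathsf{gain}(\mathcal P)+\Lambda X(\mathcal P).\tag{4}$$

Let $v$ denote the leaf values of Step 3. Define the *surplus* and the *slack* of a set $D$ by
$$g_r(D)=\psi(D)-\mathbb E\psi_r(D),\qquad\sigma_r(D)=\Phi_{d-1}(D)-\mathbb Ev_r(D).$$
Both are nondecreasing in $r$. Both are nonnegative, the slack by the induction hypothesis. By (4), every move $\mathcal P$ at $D$ satisfies
$$\sigma_{r+1}(D)\ge\mathbb E\Big[\sum_{D'\in\mathcal P}\sigma_r(D')+\mathsf{gain}(\mathcal P)+\Lambda X(\mathcal P)-\mathsf{cap}(\mathcal P)\Big].\tag{5}$$
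The same inequality holds for $g$, without the term $\Lambda X(\mathcal P)$.

The procedure $\mathsf{Solve}$ never pays more than $\mu(D)$, and it pays nothing on a terminal-free set. Hence
$$\Lambda X(D)\le\mu(D)+\sigma_0(D),\qquad\text{and}\qquad\mu(D)\le8\sigma_0(D)\ \text{ if $D$ is terminal-free}.\tag{6}$$

We need two lemmas, whose proofs follow this one. The first bounds the capacity of a move.

**Lemma 5:** Let $u$ be either $g$ or $\sigma$. For every $D$:

(a) For $0\le j\le J$, $\ \mathbb E\,\mathsf{cap}(\mathsf{Split}_j(D))\le\beta_j\mu(D)+u_{j+1}(D)/200$.

(b) For $0\le j<J$, $0\le i\le100$ and $\mathcal Z_i=\mathsf{Split}_j^i(D)$,
$$\mathbb E\Big[\mathsf{gain}(\mathcal Z_i)+\sum_{D'\in\mathcal Z_i}u_{j+1}(D')\Big]\le2u_{j+2}(D)+200\beta_j\mu(D).$$

The second says that moves keep information about the optimum. Let $S$ be the union of a suffix of the classes of $\mathcal O$, so that every arc leaving $S$ is backward in $\mathcal O$. Define the *minority weight*
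$$M(D)=\min\{\mu(D\cap S),\mu(D\setminus S)\},\qquad M(\mathcal P)=\sum_{D'\in\mathcal P}M(D').$$
Refinement never increases it.

**Lemma 6:** There are numbers $\epsilon_0\le\dots\le\epsilon_J\le\epsilon/4$ such that, for every $D$ and $0\le j\le J$,
$$\mathbb EM(\mathsf{Split}_j(D))\le0.9\,M(D)+0.1\big(\epsilon_j\mu(D)+100^{j+1}\sigma_{j+1}(D)\big).$$

We now finish (3). Write $\mu=\mu(C)$ and $g=g_{J+1}(C)$. If Step 2 succeeds, then (4) and induction bound the conditional expected cost by $\Phi_d(C)-\eta\mu$.

*The case $g\ge2\eta\mu$.* The variable $\psi(C)-\psi_{J+1}(C)$ lies in $[0,\mu]$ and has mean $g$. Each tree therefore succeeds with probability at least $\eta$, and Step 2 fails with probability $p\le\eta/2$. The expected cost is at most $(1-p)(\Phi_d(C)-\eta\mu)+p\mu\le\Phi_d(C)$.

*The case $g<2\eta\mu$.* It suffices to show that Step 3 has expected cost at most $\Phi_d(C)$. If a class of $\mathcal O$ carries weight at least $(1-2\epsilon)\mu$ in $C$, this follows from (1). If $\sigma_{J+1}(C)\ge\gamma\mu$, it holds because the search tree has expected value $\Phi_d(C)+\gamma\mu-\sigma_{J+1}(C)$.

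Suppose neither condition holds. Let $S$ be the shortest suffix of $\mathcal O$ that carries weight at least $\epsilon\mu$ in $C$. Then $M(C)\ge\epsilon\mu$. Let $\mathcal P=\mathsf{Split}_J(C)$. Since $100^{J+1}\gamma\le\epsilon/4$, Lemma 6 gives
$$\mathbb E[M(C)-M(\mathcal P)]\ge\epsilon\mu/20.$$

At most one class of $\mathcal P$ contains more than half of the terminals of $C$. Call it $D_0$, taking $D_0=\emptyset$ if there is none. On every other class, $h$ drops by at least $\ln2$. Also
$$M(C)-M(\mathcal P)\le M(C)-M(D_0)\le\mu(C\setminus D_0).$$
Hence $\mathbb E\,\mathsf{gain}(\mathcal P)\ge\epsilon\mu/(30L)$. By (5) for $g$ and Lemma 5(a),
$$g\ge\frac{\epsilon\mu}{30L}-\beta_J\mu-\frac g{200}.$$
As $\beta_J<4\cdot10^{-8}\epsilon/L$, this gives $g\ge\epsilon\mu/(60L)>2\eta\mu$, a contradiction. This proves (3). □

**Proof of Lemma 5:** We may assume that $D$ has a terminal. Write $\mu=\mu(D)$. For $\mathsf{Split}_0$ we have $I\le h(V)\mu$, so Lemma 2(a) bounds the expected capacity by $\mu/\lambda\le\beta_0\mu$.

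Assume (a) for some $j<J$. Put $u=u_{j+2}(D)$ and $B=\mathbb E\,\mathsf{cap}(\mathcal Z_{100})$. Capacity increases under refinement, so (5) bounds the left side of (b) by $u+B$ for every $i$. Applying (a) to all classes in all 100 rounds gives
$$B\le100\beta_j\mu+(u+B)/2.$$
Thus $u+B\le2u+200\beta_j\mu$, which is (b).

The labeling used by $\mathsf{Split}_{j+1}$ has $I\le L\cdot\mathsf{gain}(\mathcal Z_{100})+\mu$. By Lemma 2(a) and part (b), the expected capacity of its smoothing is at most
$$\frac{2u+200\beta_j\mu}{\lambda}+\frac{2\mu}{\lambda L}.$$
Here $2/\lambda\le1/200$ and $200\beta_j/\lambda\le\beta_{j+1}/2$. Since $10^{4j}\le L$, also $2/(\lambda L)\le\beta_{j+1}/2$. This proves (a) for $j+1$. □

**Proof of Lemma 6:** Set $\epsilon_0=\epsilon/8+\delta$ and $\epsilon_{j+1}=\epsilon_j+100^{j+3}\beta_j$. The increments equal $0.04\,\epsilon\cdot100^{-j}$, so all $\epsilon_j$ are at most $\epsilon/4$.

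If $D$ is terminal-free, the claim follows from (6). Otherwise write $\mu=\mu(D)$, and suppose that $M(D)=\mu(D\cap S)$. We use the outcome heads of the final smoothing, and use only $M(\mathcal P)\le M(D)$ on tails. If instead $M(D)=\mu(D\setminus S)$, exchange the two sides and the two outcomes. This is valid because the arcs leaving $D\setminus S$ in the reversed graph are the reversals of those leaving $D\cap S$.

Let $\chi$ be $1$ on $S$ and $-1$ elsewhere. For any partition $\mathcal P$ of $D$ and any union $U$ of its classes,
$$M(D)-M(\mathcal P)=\sum_{D'\in\mathcal P}\big(\mu(D'\cap S)-\mu(D'\setminus S)\big)^+\ \ge\ \sum_{v\in U}\mu(v)\chi(v).\tag{7}$$

*The induction basis.* Let $A$ be the set of terminals in $D\cap S$. Lemma 3(b) gives $\sum_v\mu(v)\chi(v)\pi_A(v)\ge M(D)-w-3TX(D)$. By Lemma 2(b) and (7), on heads the expected decrease of $M$ is at least
$$M(D)-w-5TX(D)-\delta\mu.$$
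Apply (5) to $\mathsf{Peel}(D)$ and use (6) and Lemma 3(a). Since $T\ge8$, this gives $w\le8\sigma_1(D)$. By (6), also $5TX(D)\le\frac\epsilon8(\mu+\sigma_1(D))$. The decrease is never negative and heads has probability $1/2\ge0.1$. The claim for $j=0$ follows.

*The inductive step.* Let $\mathcal Z_i$ be the partition after $i$ rounds of $\mathsf{Split}_j$, and let $\mathcal P$ be the output of $\mathsf{Split}_{j+1}(D)$. Put
$$x=M(D)-\epsilon_j\mu,\qquad\Sigma=2\sigma_{j+2}(D)+200\beta_j\mu,\qquad\xi=100^{j+1}\Sigma.$$
If $x<0$, the claim follows from $M(\mathcal P)\le M(D)$. So assume $x\ge0$. By Lemma 5(b), the expected total of $\sigma_{j+1}$ over the classes of any $\mathcal Z_i$ is at most $\Sigma$.

The first 50 rounds produce classes with a majority in $S$. By induction,
$$\mathbb EM(\mathcal Z_{i+1})\le0.9\,\mathbb EM(\mathcal Z_i)+0.1(\epsilon_j\mu+\xi).$$
Let $W$ be the union of the classes of $\mathcal Z_{50}$ that have more than half of their weight in $S$. Since $0.9^{50}<0.01$, the identity in (7) yields
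$$\mathbb E\mu(W)\ge M(D)-\mathbb EM(\mathcal Z_{50})\ge0.99x-\xi.$$

The next 50 rounds make these classes nearly pure. Apply the same recurrence to the classes inside $W$ only. Their minority weight starts at no more than $\mu(W)/2$, so its expectation in $\mathcal Z_{100}$ is at most
$$(0.005+\epsilon_j)\,\mathbb E\mu(W)+\xi\le0.015\,\mathbb E\mu(W)+\xi.$$
Call a class *rich* if at least 90% of its weight is in $S$. A class $D'$ that is not rich has $\mu(D'\cap S)\le9M(D')$. Since $\mu(W\cap S)\ge\mu(W)/2$, the rich classes of $\mathcal Z_{100}$ have expected weight at least
$$0.365\,\mathbb E\mu(W)-9\xi\ge x/3-10\xi.$$
By (6), the terminal-free classes have expected weight at most $8\Sigma\le\xi$. Let $A$ be the set of labels of the rich classes that have terminals, and let $a$ be its weight. Then
$$\mathbb Ea\ge x/3-11\xi,\qquad\sum_v\mu(v)\chi(v)\pi_A(v)\ge0.8a.\tag{8}$$

It remains to analyze the smoothing. Let $U$ be the union of the classes of $\mathcal P$ with labels in $A$, and put
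$$Z=\sum_{D'\in\mathcal P}\sigma_0(D')+\Lambda X(\mathcal P)\ \ge\ 0.$$
Every arc from $U\cap S$ to $D\setminus S$ is backward in $\mathcal O$. It either lies inside a class contained in $U$ or joins two classes of $\mathcal P$. Hence (6) gives
$$\Lambda\,c(U\cap S,D\setminus S)\le\mu(U)+Z.$$
Condition on $\mathcal Z_{100}$ and on heads. Since $2T/\Lambda\le0.2$, Lemma 2(b), (7) and (8) show that the conditional expected decrease of $M$ is at least that of $0.6a-1.2\delta\mu-0.2Z$.

Unconditionally, (5) and Lemma 5(a) give $\mathbb EZ\le\sigma_{j+2}(D)+\mathbb E\,\mathsf{cap}(\mathcal P)\le\Sigma$. Also $\delta\mu\le\Sigma$. The coin is independent of $\mathcal Z_{100}$, so
$$M(D)-\mathbb EM(\mathcal P)\ge0.3\,\mathbb Ea-0.6\delta\mu-0.2\Sigma\ge0.1x-4\xi.$$
Equivalently, $\mathbb EM(\mathcal P)\le0.9M(D)+0.1(\epsilon_j\mu+40\xi)$. Finally,
$$40\xi\le100^{j+2}\sigma_{j+2}(D)+100^{j+3}\beta_j\mu,$$
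which proves the claim for $j+1$. □

## 5 From cuts to decomposition trees

Set $\epsilon=\alpha/400$ and fix an optimal decomposition of $G$. Let $\ell^*(e)$ be the scaler of the node at which $e$ becomes backward, or 0 if there is no such node. Then $\mathsf{dc}(G)=\sum_ec(e)\ell^*(e)$.

Fix a scale $\Delta$ and a set $P$ with $\mathsf{scaler}(P)\le2\Delta$. Call a subset of $P$ good if its scaler is at most $\Delta$. Let $\mathcal O$ consist of the maximal nodes of the optimal decomposition with scaler at most $\epsilon\Delta$, in their natural order and intersected with $P$. Its classes are good, and its backward arcs have $\ell^*(e)>\epsilon\Delta$. Put
$$Y(e)=\epsilon^{-1}c(e)\min\{2,\ell^*(e)/\Delta\}.$$

**Lemma 7:** With these definitions, $G[P]$ has a core procedure.

**Proof:** Let $C\subseteq P$ and $\mu$ be given. Try every root $r\in C$. Try every $\omega=2^i\mu(C)/4$ with $i\ge0$, up to the first value that is at least $2c(E)/\epsilon$. Form $G'$ from $G[C]$ by adding, for each $v\ne r$, arcs $rv$ and $vr$ of capacity $\omega\mu(v)/\mu(C)$. Compute a spreading metric for $G'$, scaling the capacities first if some are below 1.

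For a radius $\theta\in[\alpha\Delta/4,\alpha\Delta/2]$, let
$$B=\{v:\mathsf{dist}(r,v)\le\theta\},\qquad Q=\{v\in B:\mathsf{dist}(v,r)\le\theta\}.$$
List the partitions $(C\setminus B,\ Q,\ B\setminus Q)$ for all such radii, omitting empty classes. The set $Q$ has diameter at most $\alpha\Delta$, so it is good.

Suppose a class of $\mathcal O$ carries weight at least $(1-2\epsilon)\mu(C)$. Take $r$ in that class and take the least tried $\omega\ge Y(C)$, so that $\omega\le\mu(C)/4+2Y(C)$.

Restrict the optimal decomposition to $C$ and use it for $G'$. An original arc pays at most $\min\{2\Delta,\ell^*(e)\}$ per unit of capacity. At most one of the two new arcs at $v$ becomes backward. It pays at most $\epsilon\Delta$ per unit if $v$ is in the class of $r$, and at most $2\Delta$ otherwise. The volume of the metric therefore satisfies
$$\mathsf{vol}\le\Delta\,(\epsilon Y(C)+5\epsilon\omega)\le6\epsilon\omega\Delta.\tag{9}$$

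Every $v\notin Q$ has a new arc of length greater than $\alpha\Delta/4$. Hence $\mu(C\setminus Q)\le24\epsilon\mu(C)/\alpha\le\mu(C)/16$.

A backward arc leaves the out-ball or enters the in-ball of radius $\theta$. For uniform $\theta$, the expected capacity of such arcs is at most
$$\frac{8\,\mathsf{vol}}{\alpha\Delta}\le\frac\omega8\le\frac{\mu(C)}{32}+\frac{Y(C)}4.$$
Some radius therefore satisfies (1). □

**Lemma 8:** From a spreading metric of volume $\tau$ on $G$, one can compute a terminal set of size $O(\tau^2)$ in polynomial time.

**Proof:** Capacities are at least 1, so the total arc length is at most $\tau$. Remove the arcs longer than $\alpha/8$; there are at most $8\tau/\alpha$ of them.

While some remaining strong component $U$ has positive scaler, choose $u,v\in U$ with $\mathsf{dist}(u,v)\ge\alpha$. In the remaining graph on $U$, some out-ball around $u$ with radius in $[\alpha/4,\alpha/2]$ has at most $4\tau/\alpha$ outgoing arcs. Remove these arcs.

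A shortest path from $u$ to $v$ in that graph has a subpath of length at least $\alpha/8$ on each side of the cut. The sides produced by all steps form a laminar family, and every step increases the number of its minimal members. These members are disjoint, so there are at most $8\tau/\alpha$ steps.

Every strongly connected set of positive scaler contains both ends of a removed arc. The tails of the removed arcs thus form a terminal set. □

**Proof of Theorem 1:** First split $G$ into its strong components, in topological order and at no cost. If $s_{\max}=0$ we are done. Otherwise let $\Delta$ run through the powers of two from $2^{\lceil\log_2s_{\max}\rceil-1}$ down to $1/2$.

At scale $\Delta$, every current piece $P$ has scaler at most $2\Delta$. If its scaler exceeds $\Delta$, apply Theorem 4 to $G[P]$, using $K\cap P$ and Lemma 7. Replace $P$ by the resulting strong components in topological order. After the last scale, all pieces have scaler 0.

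The pieces at one scale are disjoint, so the expected payment at scale $\Delta$ is
$$O\Big(\log|K|\cdot\Delta\sum_{e:\,\ell^*(e)>\epsilon\Delta}c(e)\ +\ \sum_ec(e)\ell^*(e)\Big).$$
The scales with $\epsilon\Delta<\ell^*(e)$ sum to at most $2\ell^*(e)/\epsilon$, and there are $O(\log s_{\max})$ scales in all. This gives the stated bound.

Distances inside a strong component are at most $\tau$, so $s_{\max}\le\tau/\alpha$. Together with Lemma 8, this gives the factor $O(\log\tau)$. Taking the $k$ interesting vertices as $K$ gives the last assertion. □

## 6 Applications

All scalers in this section take only the values 0 and 1. The linear programs are those of [ENRS00, Sections 6.5–6.7], and their constraints can be separated by shortest-path computations.

### 6.1 Subset feedback sets and circular networks

**Input:** A loopless capacitated digraph with $k$ special vertices.

**Output:** A minimum-capacity arc set that meets every cycle through a special vertex.

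Let $\mathsf{scaler}(U)=1$ if $U$ contains a special vertex and at least one other vertex. Then $\mathsf{dc}(G)$ is the optimum, and the special vertices form a terminal set. For any digraph $G'$, minimize the volume subject to
$$\mathsf{dist}(t,v)+\mathsf{dist}(v,t)\ge1\qquad\text{for all special $t$ and all $v\ne t$.}$$
The indicator of any solution is feasible, and the diameter guarantee holds with $\alpha=1/2$.

Let $\kappa$ be the least number of arcs in any solution. Being a terminal set does not depend on the capacities, so we may apply Lemma 8 with unit capacities. This gives a terminal set of size $O(\kappa^2)$.

**Corollary 9:** Subset feedback arc set has a randomized polynomial-time approximation with expected factor $O(\log\min\{k,\tau,\kappa\})$.

The vertex version reduces to the arc version by splitting each vertex into an arc that carries its weight. In that case $\kappa$ may be taken to count vertices. Multicut in circular networks is the special case of Section 6.2 in which each sink has an undeletable arc to its source.

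### 6.2 Symmetric multicuts

**Input:** A capacitated digraph and $k$ pairs $\{s_i,t_i\}$ of distinct vertices.

**Output:** A minimum-capacity arc set whose removal leaves no pair inside a strong component.

Let $\mathsf{scaler}(U)=1$ if $U$ contains a pair. Minimizing the volume subject to $\mathsf{dist}(s_i,t_i)+\mathsf{dist}(t_i,s_i)\ge1$ gives a spreading metric with $\alpha=1/2$ for every digraph. Any vertex set that meets all the pairs is a terminal set. Define $\kappa$ as before.

**Corollary 10:** Symmetric multicut has a randomized polynomial-time approximation with expected factor $O(\log\min\{k,\tau,\kappa\})$.

### 6.3 Directed $\rho$-separators

**Input:** A capacitated digraph and numbers $\nu,\rho$ with $1/n\le\nu\le(1-\zeta)\rho$, where $\zeta>0$ is fixed.

**Output:** A $\rho$-separator, that is, an arc set whose removal leaves strong components of at most $\rho n$ vertices. Its capacity is compared with $\mathrm{OPT}_\nu$, the least capacity of a $\nu$-separator.

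Let $\mathsf{scaler}(U)=1$ if $|U|>\rho n$. For a digraph $G'$ on $C\subseteq V$, minimize the volume subject to
$$\sum_{u\in W}\big(\mathsf{dist}(u,v)+\mathsf{dist}(v,u)\big)\ge|W|-\nu n\qquad\text{for all }v\in W\subseteq C.$$
Averaging gives the diameter guarantee with $\alpha=\zeta/2$. The indicator of the backward arcs of any partition into classes of size at most $\nu n$ is feasible. In particular, the volume $\tau$ for $G$ is at most $\mathrm{OPT}_\nu$.

Since the lower bound now refers to $\nu$, we apply Theorem 4 directly. Take $\Delta=1/2$ and $\epsilon=\alpha/400$. Let $\mathcal O$ list the strong components of an optimal $\nu$-separator in topological order. Put $Y(e)=2c(e)/\epsilon$ on its backward arcs and $Y(e)=0$ elsewhere.

In Lemma 7, the lower bound was used only to obtain (9). Here the restriction of $\mathcal O$ to $C$ shows that the volume is at most $X(C)+2\epsilon\omega$, which implies (9). So a core procedure exists. For $K$ take the smaller of $V$ and the set from Lemma 8, whose proof uses only the diameter guarantee.

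**Corollary 11:** For fixed $\zeta>0$ and $1/n\le\nu\le(1-\zeta)\rho$, a randomized polynomial-time algorithm finds a $\rho$-separator of expected capacity $O(\log\min\{n,\tau\})\cdot\mathrm{OPT}_\nu$.
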